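# Four Noise Regimes Identify Latent States and Their Instantaneous and Lagged Relations in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Changes in transition-noise distributions can identify the latent states of a nonlinearly observed time series, together with their instantaneous and lagged causal relations. For $d$ latent components, the existing guarantee needs at least $2d+1$ values of an observed auxiliary variable. It also needs a rank condition that linear transitions with instantaneous edges never satisfy. We remove both restrictions. When the past influences every latent direction and the learned instantaneous graph is acyclic, four values identify the noise under scale changes, and six suffice for Gaussian noise with changing means and variances. This holds in every dimension, with no additivity or genericity assumption on the structural functions. A first-order separation condition and a bound on the number of learned edges then identify the states and both graphs. For linear transitions with generic weights, we characterize the identifiable graphs. An explicit construction shows that four values cannot be reduced to three.

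## 1 Introduction

The variables that drive a time series are often recorded only through an unknown nonlinear map. Causal representation learning (CRL) tries to recover these variables and the causal relations among them. Many latent descriptions can fit the same data (Hyvärinen and Pajunen, 1999), so recovery depends on side information, and it matters how much of it is needed.

Yamada, Morioka and Kawahara (2026) consider latent dynamics with both instantaneous and lagged relations. Their side information is an auxiliary variable that changes the transition noise and leaves the mechanisms fixed. They identify the states and both causal structures, subject to two substantial restrictions. The noise must belong to an exponential family with $K\ge2$ statistics, observed under at least $dK+1$ auxiliary values. The transitions must also satisfy a rank condition of order $2d+|\mathcal E_{\rm inst}|$, where $\mathcal E_{\rm inst}$ is the edge set of the instantaneous Markov network. As those authors show, this condition fails for every linear or additively separable transition with an instantaneous edge.

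We overcome both restrictions by using acyclicity and dependence on the past already at the stage of identifying the noise. First, we identify the noise under a condition that involves only two components at a time (Theorem 1). The hypotheses of Yamada et al. imply this condition, but it can hold with a number of auxiliary values independent of $d$ (Corollary 1). Second, we identify the states and both graphs without their instantaneous or cross-time rank conditions (Theorem 2), and we obtain a necessary and sufficient graph condition for generic linear transitions (Theorem 3). Third, we prove that four values are optimal for changes of Gaussian variances (Theorem 4).

## 2 Related Work

Contrastive nonlinear ICA and independent innovation analysis identify noise through a rank condition whose order grows with $d$ (Hyvärinen and Morioka, 2016; Morioka et al., 2021). LEAP (Yao et al., 2022) and Yamada et al. (2026) inherit this growth. IDOL (Li et al., 2025) needs no auxiliary variable, but its variability condition excludes linear transitions. Song et al. (2025) treat linear transitions under a linear observation map and non-Gaussian noise.

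The two closest results with a constant number of regimes concern other models. Montagna (2026) identifies the graph among *observed* variables from three Gaussian regimes. His argument diagonalizes Hessians at the noise mean, and so determines a Jacobian at one point. We borrow this step in Lemma 2; joint diagonalization across regimes is classical in linear source separation (Pham and Cardoso, 2001). Wang et al. (2026) identify continuous-time latent states from two diagonal diffusion regimes. They use quadratic variation, which is unavailable in discrete time, and their noise does not propagate through same-time structural equations. Table 1 compares these settings.

Removing one sink at a time is familiar from causal discovery and from CRL with general environments (Rolland et al., 2022; Ng et al., 2025). Our step from noise to states adapts the support-counting arguments of Lachapelle et al. (2022) and Zheng et al. (2022) and the sparsity gap of Matthes et al. (2026). The step from states to edges follows Reizinger et al. (2023) and Yamada et al. (2026). The main new argument identifies the noise *everywhere* from information that is available only at critical points of log-density ratios.

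**Table 1.** Related identification results. Each has further assumptions.

| | Auxiliary values | Nonlinear observation map | Same-time edges | Linear models with same-time edges |
|---|---|---|---|---|
| LEAP, nonparametric result | $2d+1$ | ✓ | × | × |
| IDOL | not needed | ✓ | ✓ | × |
| Song et al. | not needed | × | ✓ | ✓ |
| Montagna | 3 | × | ✓ | ✓ |
| Wang et al., continuous time | 2 | ✓ | × | × |
| Yamada et al. | at least $2d+1$ | ✓ | ✓ | × |
| This paper, scale changes | 4 | ✓ | ✓ | ✓ |

## 3 Problem Setup

We use the generative model of Yamada et al. (2026), with latent dimension $d\ge2$ and maximum lag $L\ge1$.

**Observation model and latent dynamics.** The observations are $x_t=g(z_t)$, where $z_t\in\mathbb R^d$ and
$$z_{t,i}=f_i\bigl(\mathrm{pa}_{\rm inst}(z_{t,i}),\mathrm{pa}_{\rm lags}(z_{t,i}),\epsilon_{t,i}\bigr).\tag{1}$$
The instantaneous graph is acyclic, and we number the components in a topological order. Each $f_i$ is $C^2$ and is a diffeomorphism of $\mathbb R$ in its noise argument. Write $y=(z_{t-1},\dots,z_{t-L})\in\mathbb R^{Ld}$ for the history. Solving (1) in either direction gives mutually inverse maps $\epsilon_t=r(z_t,y)$ and $z_t=F(\epsilon_t,y)$.

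**Nonstationary transition noise.** We use $m+1$ values $u^{(0)},\dots,u^{(m)}$ of an observed auxiliary variable. Given its value, the noise components are independent of each other and of the history, with positive densities $p_i(\cdot\mid u)$. We assume that the log-density ratios
$$\delta_i(s)=\Bigl(\log\frac{p_i(s\mid u^{(n)})}{p_i(s\mid u^{(0)})}\Bigr)_{n=1}^m\in\mathbb R^m$$
are $C^1$.

**Learned model.** A learned model consists of an encoder $\hat z_t=\phi(x_t)$ and an inverse transition function $\hat\epsilon_t=\hat r(\hat z_t,\dots,\hat z_{t-L})$. We call it *admissible* if it has the following properties.

- The map $h=\phi\circ g$ is a $C^2$ diffeomorphism from $\mathbb R^d$ onto an open subset of $\mathbb R^d$. The function $\hat r$ is $C^2$, and for each history it maps this subset diffeomorphically onto $\mathbb R^d$.
- The learned instantaneous graph is acyclic: the learned states and outputs are numbered so that $\partial\hat r_i/\partial\hat z_{t,j}\equiv0$ for $j>i$. This order need not agree with the true one.
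- There are $C^1$ functions $\hat\delta_j:\mathbb R\to\mathbb R^m$ and a function $\varphi$ such that, for all $(z_t,y)$,
$$\sum_{j=1}^d\hat\delta_j(\hat\epsilon_{t,j})=\sum_{i=1}^d\delta_i(\epsilon_{t,i})+\varphi(y).\tag{2}$$

Equation (2) is the population identity behind both contrastive objectives of Yamada et al. (2026, Appendix A.3), and their triangular mask enforces acyclicity. It also holds for any model of the form (1) with the same observed transition laws, because Jacobian determinants cancel in density ratios. We do not require the learned noise components to be independent or to belong to a given family.

In the *analytic setting*, we assume in addition that $r,h,\hat r,\delta_i$ and $\hat\delta_j$ are real analytic. A set of states is *large* if it equals $\mathbb R^d$. In the analytic setting, every set with nonempty interior counts as large.

## 4 Identifiability Analysis

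We identify the noise first, and then the states and the graphs. All proofs are in Appendix A.

### 4.1 Identification of the Transition Noise

A *contrast* is a vector $c\in\mathbb R^m$. Write $\delta_i^c=c^\top\delta_i$ and $\hat\delta_j^c=c^\top\hat\delta_j$. Call a real function *active* if its derivative has a zero but vanishes on no open interval. A contrast *silences* a set $I$ of components if $\delta_i^c$ is constant for $i\in I$ and active for $i\notin I$. Its critical set is
$$Z(c)=\{\epsilon\in\mathbb R^d:(\delta_i^c)'(\epsilon_i)=0\text{ for all }i\}.$$

**Theorem 1 (Identification of the transition noise).** *Suppose that one of the following conditions holds.*

**(i) Pairwise variation.** *Every singleton is silenced by some contrast. For all $k\ne l$, the following set is large:*
$$\{F(\epsilon,y):\ y\in\mathbb R^{Ld},\ \epsilon\in Z(c)\text{ for some }c\text{ silencing }\{k,l\}\}.$$

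**(ii) Variation about a common point.** *The setting is analytic, and there is a point $\epsilon^*$ with $\delta_i'(\epsilon_i^*)=0$ for all $i$. Any $\min(3,d)$ of the vectors $\lambda_i=\delta_i''(\epsilon_i^*)$ are linearly independent, and $\{F(\epsilon^*,y):y\in\mathbb R^{Ld}\}$ is large.*

*Then, for every admissible learned model, there are a permutation $\pi$ and $C^2$ diffeomorphisms $q_i$ of $\mathbb R$ such that $\hat\epsilon_{t,\pi(i)}=q_i(\epsilon_{t,i})$ for all $i$, all states and all histories.*

Say that *the past has full influence* if the image of $F(\epsilon,\cdot)$ is large for every $\epsilon$. In the analytic setting, it suffices that for each $\epsilon$ the matrix $\partial F/\partial y$ has rank $d$ at one history. For a linear model with one lag, it means that the lag matrix is invertible.

**Corollary 1 (A constant number of auxiliary values).** *Suppose that the past has full influence.*

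*(a) In the analytic setting, let $p_i(s\mid u)=\sigma_{i,u}^{-1}p_i(s/\sigma_{i,u})$, where $p_i$ is any positive analytic density with $p_i'(0)=0\ne p_i''(0)$. With four auxiliary values, Condition (ii) holds for almost all scales.*

*(b) Let each noise component follow an exponential family with a $C^1$ statistic $T_i:\mathbb R\to\mathbb R^K$, such that $\theta^\top T_i$ is active for almost every $\theta$. With $2K+2$ auxiliary values, Condition (i) holds for almost all natural parameters. For Gaussian noise, this gives four values when only the variances change, and six when the means change too.*

The exceptional null sets involve only the noise parameters. One good choice of these parameters works for all structural functions with full influence and all observation maps.

Condition (i) trades auxiliary values against influence of the past. At one extreme, the hypotheses of Theorem 2 of Yamada et al. imply it without any influence assumption (Remark 1). At the other, some influence is indispensable for a bound independent of $d$ (Remark 2).

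### 4.2 Identification of Latent Components and the Causal Graph

The noise alone does not fix coordinates for the state. To fix them, we count the structural equations in which a direction appears. A *slot* is a pair $(i,\ell)$ with $1\le i\le d$ and $0\le\ell\le L$. Let
$$S_j=\{(i,\ell):\partial r_i/\partial z_{t-\ell,j}\not\equiv0\}.$$
Thus $S_j$ consists of $(j,0)$ and one slot for each edge leaving component $j$. For $z,v\in\mathbb R^d$, let $S(z,v)$ be the set of slots $(i,\ell)$ for which $\sum_jv_j\,\partial r_i/\partial z_{t-\ell,j}$ is nonzero at some argument with $z_{t-\ell}=z$. The *learned edges* are the Jacobian entries of $\hat r$ that are not identically zero, other than the entries $\partial\hat r_i/\partial\hat z_{t,i}$.

**Theorem 2 (Identification of latent components and the causal graph).** *Consider an admissible learned model. Suppose that Condition (i) or (ii) holds, together with the following conditions.*

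**(iii) Separation.** *For all $z$ in a set with large closure, $v_j\neq0$ implies $|S(z,v)|\ge|S_j|$, with strict inequality if $v$ has another nonzero entry.*

**(iv) Bound on the learned edges.** *The total number of learned edges is at most the total number of true causal edges.*

*Then $\hat z_{t,\pi(i)}=\psi_i(z_{t,i})$, where $\pi$ is the permutation of Theorem 1 and each $\psi_i$ is a $C^2$ diffeomorphism onto an interval. Moreover, whenever $(j,\ell)\ne(i,0)$,*
$$\frac{\partial\hat r_{\pi(i)}}{\partial\hat z_{t-\ell,\pi(j)}}\not\equiv0\iff\frac{\partial f_i}{\partial z_{t-\ell,j}}\not\equiv0.\tag{3}$$
*Equation (3) also holds without (iii) and (iv) whenever $h$ is component-wise up to a permutation.*

Condition (iii) involves only first derivatives of $r$ and does not refer to the noise distributions. Condition (iv) counts the input dependencies of $\hat r$, which are what the method of Yamada et al. regularizes. Their theory instead counts Markov-network edges. One can still use that criterion: their Theorem 1 makes $h$ component-wise, and the last sentence of our Theorem 2 then applies. By Remark 1, this covers every case of their Theorem 2.

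If derivatives never cancel, so that $S(z,v)=\bigcup_{v_j\ne0}S_j$, then (iii) says that no $S_a$ is contained in another $S_b$. This much is always necessary. If $S_a\subseteq S_b$, replacing $z_a$ by $z_a+z_b$ creates no new edge.

### 4.3 Linear and Additively Separable Transitions

For linear transitions, derivatives can cancel, and the graph condition is stronger. Write $S_J=\bigcup_{j\in J}S_j$ and consider
$$|S_J\setminus S_b|>|J|\quad\text{for every }b\text{ and every nonempty set }J\text{ of components with }b\notin J.\tag{4}$$

**Theorem 3 (Identification of linear transitions).** *Let $z_t=Bz_t+Az_{t-1}+\epsilon_t$ with $A$ invertible, and suppose that Condition (i) or (ii) holds.*

*(a) If the graph satisfies (4), then for almost all edge weights the conclusions of Theorem 2 hold for every admissible learned model satisfying (iv). The learned model need not be linear.*

*(b) If the graph violates (4), then for all nonzero edge weights with $A$ invertible there is an acyclic linear model with no more edges and the same observed transition laws, whose states are not a component-wise transformation of the permuted true states.*

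The proof of (a) also covers additively separable transitions $r=r^0(z_t)+r^1(z_{t-1})$. Let $R(z)$ stack the Jacobians of $r^0$ and $r^1$ at $z$. Under (4), the inequalities in (iii) hold wherever $R(z)$ has the *matching property*: every square submatrix whose pattern, as given by the sets $S_j$, admits a perfect matching is nonsingular. We take this notion from work on matrix sparsification (Hoffman and McCormick, 1984).

### 4.4 Necessity of Four Auxiliary Values

**Theorem 4 (Three values do not suffice).** *Let the noise be centered Gaussian.*

*(a) Let $d\ge4$ and choose any variances for three auxiliary values. In the analytic setting, there are a model with full influence satisfying (iii) and an admissible learned model satisfying (iv) that recovers neither the noise nor the states component-wise.*

*(b) The same holds for $d=3$ and any number of auxiliary values if the noise precisions have the form $(a_u,a_u+b_u,b_u)$ with $a_u,b_u>0$. In this case the learned noise is also independent Gaussian, and the two models have identical observed transition laws.*

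Four is therefore the exact threshold in Corollary 1(a). In part (b), three generic choices of $(a_u,b_u)$ make the $\lambda_i$ pairwise independent. Hence independence of triples in Condition (ii) cannot be weakened to independence of pairs, even for a learner that matches the whole distribution.

## 5 Discussion and Conclusion

Our results are population statements, and they require an observed auxiliary variable and an acyclic learned model. The lower bound is a worst case over structural functions, so particular models may need fewer than four values. We do not know whether $2K+2$ is optimal for $K\ge2$. For general nonlinear transitions, we prove only that Condition (iii) is sufficient.

Within this scope, the amount of nonstationarity needed for identification does not grow with the latent dimension. The auxiliary variable constrains the learned noise at a few critical noise values, the history carries these constraints to every state, and acyclicity extends them to all noise values. The argument applies to linear and nonlinear transitions alike.

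## A Proofs

Write $\mathbf e_i$ for the standard basis vectors and $\mathbb R^I$ for the span of those with $i\in I$. A matrix is *monomial* if it has exactly one nonzero entry in each row and column.

A map is *triangular* if its $i$-th component depends only on the first $i$ coordinates. The first $i$ components of a triangular diffeomorphism of $\mathbb R^d$ form a diffeomorphism of $\mathbb R^i$. Indeed, they are onto because the whole map is, and injective because the diagonal derivatives never vanish.

### A.1 Transition-Noise Identification

We show that the last learned noise component is a function of one true noise component. We then remove both and use induction on $d$.

#### A.1.1 Definitions and Notation

Regard $\hat r$ as a function of the true variables $(z,y)$ through $h$. Fix a history $y_0$ and use $\zeta=\hat r(z,y_0)$ as a second global coordinate system. By acyclicity, the map $\zeta\mapsto\hat r(z,y)$ has a lower triangular Jacobian, so it is triangular for every $y$. The proof uses only this fact, triangularity of $r$ in $z$, equation (2), and Condition (i) or (ii). The history is merely a parameter in a Euclidean space.

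For a given history, put $\Phi(\epsilon)=\hat r(F(\epsilon,y),y)$. This is a $C^2$ diffeomorphism of $\mathbb R^d$, and (2) becomes
$$\sum_j\hat\delta_j(\Phi_j(\epsilon))=\sum_i\delta_i(\epsilon_i)+\varphi(y).\tag{5}$$
Let $X=\partial/\partial\zeta_d=\sum_iX_i(z)\,\partial/\partial z_i$. This $C^1$ vector field does not depend on $y$. For every $y$, its integral curves are the fibers of $\hat r_{<d}(\cdot,y)$. In noise coordinates its components are $\xi_i=(Xr_i)\circ F$. The vector $\xi$ is nowhere zero and satisfies
$$\sum_i\xi_i\,\partial_i\Phi_j=0\quad(j<d),\qquad X_i\circ F=\sum_{j\le i}\xi_j\,\partial_jF_i.\tag{6}$$

#### A.1.2 Constraints at Critical Points

**Lemma 1 (Critical planes).** *Let $\Psi$ be a $C^1$ diffeomorphism of $\mathbb R^n$ with $\sum_j\hat w_j(\Psi_j(\epsilon))=\sum_iw_i(\epsilon_i)+\mathrm{const}$, for real $C^1$ functions $w_i,\hat w_j$. Suppose that $w_i$ is constant for $i\in I$ and active otherwise. Let $\hat I=\{j:\hat w_j\text{ is constant}\}$. Then $|\hat I|=|I|$. For every critical point $\epsilon$ of the right-hand side, $\Psi$ maps $\epsilon+\mathbb R^I$ onto $\Psi(\epsilon)+\mathbb R^{\hat I}$.*

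*Proof.* The map $\Psi$ carries one critical set onto the other. Both are products of closed subsets of $\mathbb R$, and they are nonempty. The connected component through $\epsilon$ is $\epsilon+\mathbb R^I$. Its image is a component of a product, hence a product of closed intervals. This image is homeomorphic to $\mathbb R^{|I|}$, so exactly $|I|$ factors are nondegenerate and none of them has an endpoint. Finally, the $j$-th factor is $\mathbb R$ exactly when $j\in\hat I$. ∎

Write $\hat I(c)=\{j:\hat\delta_j^c\text{ is constant}\}$. Under (i), let $E_{kl}$ be the union of the sets $Z(c)$ over contrasts silencing $\{k,l\}$. Under (ii), let $E_{kl}=\{\epsilon^*\}$. In both cases, the states $F(\epsilon,y)$ with $\epsilon\in E_{kl}$ form a large set.

**Lemma 2 (Second-order constraints).** *There is a permutation $\pi$ such that, for all $k\neq l$, all histories and all $\epsilon\in E_{kl}$,*
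$$\partial_k\Phi_j(\epsilon)=\partial_l\partial_k\Phi_j(\epsilon)=0\qquad(j\ne\pi(k)).\tag{7}$$
*Under (i), every contrast $c'$ silencing $\{k\}$ has $\hat I(c')=\{\pi(k)\}$. Under (ii), $\Phi'(\epsilon^*)$ is monomial, $\hat\delta_j'(\Phi_j(\epsilon^*))=0$ for all $j$, and $\hat\delta_{\pi(i)}''(\Phi_{\pi(i)}(\epsilon^*))$ is a nonzero multiple of $\lambda_i$.*

*Proof under (i).* Let $c$ silence $\{k,l\}$, let $\epsilon\in Z(c)$, and let $c'$ silence $\{k\}$. By Lemma 1, $\hat I(c')=\{j_0\}$ for some $j_0$. Also, $\Phi$ maps the plane $\Pi=\epsilon+\mathbb R^{\{k,l\}}$ onto a translate of $\mathbb R^{\hat I(c)}$. Applying Lemma 1 to this restriction and to $c'$ shows that $\hat I(c)=\{j_0,j_1\}$ for some $j_1\neq j_0$.

On $\Pi$, equation (5) gives $\hat\delta_{j_1}^{c'}(\Phi_{j_1})=\delta_l^{c'}(\epsilon_l)+\mathrm{const}$. Differentiating in $\epsilon_l$ shows that $(\hat\delta_{j_1}^{c'})'(\Phi_{j_1})\ne0$ on a dense subset of $\Pi$. Differentiating in $\epsilon_k$ gives $\partial_k\Phi_{j_1}=0$ there, and hence on all of $\Pi$. The components $\Phi_j$ with $j\notin\hat I(c)$ are constant on $\Pi$. Thus $\partial_k\Phi_j=0$ on $\Pi$ for all $j\ne j_0$, and differentiating along $\Pi$ gives (7) with $j_0$ in place of $\pi(k)$.

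Since $\partial_k\Phi\ne0$, the index $j_0$ is determined by $\Phi$ and $\Pi$, so it does not depend on $c'$. It is also determined by $c'$, so it does not depend on $l,c,\epsilon$ or $y$. Call it $\pi(k)$. The vectors $\partial_k\Phi$ and $\partial_l\Phi$ are independent on $\Pi$, so $\pi(k)\ne\pi(l)$.

*Proof under (ii).* All derivatives are evaluated at $\epsilon^*$ or $\Phi(\epsilon^*)$. Put $M=\Phi'$ and $\hat\lambda_j=\hat\delta_j''$. Differentiating (5) once gives $\hat\delta_j'=0$. Differentiating twice gives
$$M^\top\operatorname{diag}(c^\top\hat\lambda_j)\,M=\operatorname{diag}(c^\top\lambda_i)\quad\text{for every }c.$$
By pairwise independence, we can choose $c,c'$ so that all $c^\top\lambda_i$ are nonzero and the ratios $c'^\top\lambda_i/c^\top\lambda_i$ are distinct. Then $M$ conjugates the diagonal matrix of these ratios to another diagonal matrix, so $M$ is monomial. Its pattern $\pi$ is locally constant in $y$, hence constant. Moreover, $\lambda_i=M_{\pi(i),i}^2\hat\lambda_{\pi(i)}$.

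For the next computation only, index the learned outputs so that $\pi$ is the identity. For $k\ne l$ and any $a$, applying $\partial_a\partial_k\partial_l$ to (5) gives
$$\hat\lambda_aM_{aa}\,\partial_k\partial_l\Phi_a+\hat\lambda_kM_{kk}\,\partial_a\partial_l\Phi_k+\hat\lambda_lM_{ll}\,\partial_a\partial_k\Phi_l=0.$$
If $a\notin\{k,l\}$, independence of the three vectors gives $\partial_k\partial_l\Phi_a=0$. If $a=l$, the first and third terms coincide, and independence of $\hat\lambda_k$ and $\hat\lambda_l$ gives the same conclusion. ∎

#### A.1.3 From Critical Points to All States

From now on, let $k=\pi^{-1}(d)$. Because $X$ does not depend on the history, varying the history turns (7) into a statement about every state.

**Lemma 3 (Triangularity of the last learned direction).** *We have $X_i\equiv0$ for $i<k$. Outside the analytic setting, $X_k$ never vanishes. For every history, wherever $X_k\circ F\ne0$, the functions $\tilde\xi_i=\xi_i/(X_k\circ F)$ satisfy $\tilde\xi_i=0$ for $i<k$ and $\partial_l\tilde\xi_i=0$ for $l>i$.*

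*Proof.* Let $l\neq k$ and $\epsilon\in E_{kl}$. By (7), the matrix $(\partial_i\Phi_j)_{j<d,\,i\ne k}$ is invertible at $\epsilon$. The first equation of (6) therefore gives $\xi_i=0$ for $i\ne k$, and so $\xi_k\neq0$. Differentiating that equation in $\epsilon_l$ and using (7) again gives $\partial_l\xi_i=0$ for $i\ne k$. The second equation of (6) now yields, at $\epsilon$,
$$X_i\circ F=\xi_k\,\partial_kF_i\quad(\text{all }i),\qquad\partial_l(X_i\circ F)=(\partial_l\xi_k)\,\partial_kF_i\quad(i<l).\tag{8}$$
The second identity uses that $F_i$ does not depend on $\epsilon_l$. By the first identity, on a large set we have $X_k\ne0$ and $X_i=0$ for $i<k$. This proves the first two assertions, using analytic continuation in the analytic setting.

Put $W_{ip}=X_k\,\partial X_i/\partial z_p-X_i\,\partial X_k/\partial z_p$. For $k<i<l$, equation (8) and the chain rule give
$$\sum_{p\ge l}(\partial_lF_p)\,(W_{ip}\circ F)=0\quad\text{on }E_{kl}.$$
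We use downward induction on $l$. If $W_{ip}\equiv0$ for $p>l$, then $W_{il}$ vanishes on a large set, because $\partial_lF_l\ne0$. It therefore vanishes identically.

Consequently, wherever $X_k\ne0$, each ratio $X_j/X_k$ has zero derivative in $z_p$ for $p>j$. The function $\sum_{j\le i}(\partial r_i/\partial z_j)X_j/X_k$ thus has zero derivative in $z_p$ for $p>i$, and it vanishes if $i<k$. Its composition with the triangular map $F$ is $\tilde\xi_i$. ∎

#### A.1.4 From Triangularity to Component-Wise Transformations

**Lemma 4 (The last learned direction moves one noise component).** *We have $Xr_i\equiv0$ for $i\ne k$.*

*Proof under (i).* Fix $y$, a contrast $c$ silencing $\{k\}$, and a point $\epsilon^0\in Z(c)$. By Lemmas 1 and 2, $\Phi$ maps the line through $\epsilon^0$ in direction $\mathbf e_k$ onto a line in direction $\mathbf e_d$. By (6), $\xi(\epsilon^0)$ is a nonzero multiple of $\mathbf e_k$, and $X_k(F(\epsilon^0,y))\ne0$. Choose an open box around $\epsilon^0$ on which $X_k\circ F\neq0$. Outside the analytic setting, take the box to be $\mathbb R^d$.

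Multiply (5) by $c^\top$ and differentiate along $\tilde\xi$. The left-hand side gives zero, by (6) and because $\hat\delta_d^c$ is constant. By Lemma 3, on the box,
$$\sum_{i>k}(\delta_i^c)'(\epsilon_i)\,\tilde\xi_i(\epsilon_1,\dots,\epsilon_i)=0.$$
Setting $\epsilon_p=\epsilon_p^0$ for all $p>l$ removes the terms with $i>l$ and leaves the others unchanged. Every partial sum is therefore zero, and so is every term. For $i>k$ the function $\delta_i^c$ is active, so $\tilde\xi_i=0$ on a dense subset of the box, and hence on the box. In the analytic setting, continuation gives $\xi_i=0$ everywhere.

*Proof under (ii).* Fix $y$ and translate both noise spaces so that $\epsilon^*=\Phi(\epsilon^*)=0$. We work near $0$, where $X_k\circ F\neq0$ by (8).

Along the $k$-th axis, the right-hand side of (5) has a Jacobian of rank at most one. By Lemma 2, the vectors $\hat\delta_j'(s)$ and $\hat\delta_{j'}'(s')$ are independent for $j\ne j'$ and small nonzero $s,s'$. Hence $\Phi(s\mathbf e_k)=q(s)\mathbf e_d$ for small $s$, with $q'(0)\ne0$. Equation (5) then gives $\hat\delta_d\circ q=\delta_k+\mathrm{const}$.

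Put $\sigma(\epsilon)=q^{-1}(\Phi_d(\epsilon))-\epsilon_k$. It vanishes to order at least two at $0$, because $\Phi'(0)$ is monomial. Applying $V=\sum_i\tilde\xi_i\partial_i$ to (5) gives
$$V\bigl[\delta_k(\epsilon_k+\sigma)-\delta_k(\epsilon_k)\bigr]=\sum_{i>k}\delta_i'(\epsilon_i)\,\tilde\xi_i.\tag{9}$$
Suppose that $\sigma\not\equiv0$, and let $\sigma_\nu$ be its lowest homogeneous part, of degree $\nu\ge2$. The bracket equals $\lambda_k\epsilon_k\sigma_\nu+O(|\epsilon|^{\nu+2})$. At $0$, the field $V$ is a nonzero multiple of $\partial_k$, and $\partial_k(\epsilon_k\sigma_\nu)\not\equiv0$. So the left-hand side of (9) either vanishes, or its lowest homogeneous part is $\lambda_k$ times a scalar polynomial.

Now suppose that some $\tilde\xi_i$ with $i>k$ is not identically zero. Let $\mu$ be the least order of vanishing among these functions, and let $H_i(\epsilon_1,\dots,\epsilon_i)$ be their parts of degree $\mu$. The right-hand side of (9) is $\sum_{i>k}\lambda_i\epsilon_iH_i+O(|\epsilon|^{\mu+2})$. Take the largest $l$ with $H_l\ne0$. The monomials of this sum that contain $\epsilon_l$ come only from the $l$-th term, so their coefficients are nonzero multiples of $\lambda_l$. This is a contradiction, since $\lambda_l$ is not parallel to $\lambda_k$. Analytic continuation completes the proof. ∎

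Under either condition, each component $i$ has a contrast $c$ for which $\delta_i^c$ is active. Under (i), take a contrast silencing a different singleton. Under (ii), take any $c$ with $c^\top\lambda_i\ne0$.

**Lemma 5 (Identification of one noise component).** *There is a $C^2$ diffeomorphism $q_k$ such that $\hat r_d=q_k(r_k)$ and $\hat\delta_d\circ q_k-\delta_k$ is constant.*

*Proof.* By Lemma 4 and (6), $\partial_k\Phi_j\equiv0$ for $j<d$. Together with Lemma 4, this shows that $r_{-k}(\cdot,y)$ and $\hat r_{<d}(\cdot,y)$ have the same fibers, where $-k$ denotes omission of component $k$. Thus, for fixed $w=(\epsilon_{-k},y)$, the map $q_w:\epsilon_k\mapsto\Phi_d(\epsilon)$ is a diffeomorphism of $\mathbb R$. By (5),
$$\hat\delta_d(q_w(s))=\delta_k(s)+\tau(w)$$
for a continuous function $\tau$.

Choose $c$ with $\delta_k^c$ active, and let $s_0$ be a critical point of $\delta_k^c$. Then $\delta_k^c(s_0)+c^\top\tau(w)$ is a critical value of $\hat\delta_d^c$ for every $w$. By Sard's theorem, the critical values of a $C^1$ function on $\mathbb R$ form a null set. Hence the continuous function $c^\top\tau$ is constant.

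Differentiating in $s$ shows that $(\hat\delta_d^c)'(q_w(s))\ne0$ for a dense set of $s$. Differentiating in $w$ gives $\partial_wq_w(s)=0$ for those $s$, and hence for all $s$. So $q_w$ does not depend on $w$, and neither does $\tau$. ∎

*Proof of Theorem 1.* Along each fiber of $r_{-k}(\cdot,y)$, the coordinate $z_k=F_k$ is a diffeomorphic function of $\epsilon_k$ with range $\mathbb R$. Every integral curve of $X$ therefore meets $\Sigma=\{z_k=0\}$ exactly once, transversally. It follows that $r_{-k}(\cdot,y)$ and $\hat r_{<d}(\cdot,y)$ restrict to diffeomorphisms from $\Sigma\cong\mathbb R^{d-1}$ onto $\mathbb R^{d-1}$. They are triangular in $z_{-k}$ and $\zeta_{<d}$, respectively, and they are analytic in the analytic setting. By Lemma 5, they satisfy (2) with $\delta_k$ and $\hat\delta_d$ removed.

The reduced system inherits Condition (i) or (ii). A contrast silencing $I\not\ni k$ still silences $I$, and the remaining $\lambda_i$ keep their independence. The state of the reduced system with noise $\epsilon_{-k}$ and history $y$ is the projection of $F(\epsilon,y)$ to $\Sigma$ along $X$. This projection is open and onto, so it takes large sets to large sets.

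We repeat the reduction until one component remains. For that component the argument of Lemma 5 applies directly with $w=y$, using an active contrast from the original system. At each stage, the identities obtained on $\Sigma$ extend to all states, because both sides are constant along $X$. ∎

### A.2 Verification of the Variation Conditions

*Proof of Corollary 1.* (a) We have $\delta_i'(0)=0$ and
$$\lambda_i=(\log p_i)''(0)\,\bigl(\sigma_{i,u^{(n)}}^{-2}-\sigma_{i,u^{(0)}}^{-2}\bigr)_{n=1}^3.$$
Dependence among two or three of these vectors is a proper algebraic condition on the inverse squared scales. Full influence gives the required large set.

(b) Here $m=2K+1$ and $\delta_i^c=(\Lambda_ic)^\top T_i+\mathrm{const}$, where $\Lambda_i\in\mathbb R^{K\times m}$ contains the differences of natural parameters. For $|I|\le2$, choose a nonzero $c$ with $\Lambda_ic=0$ for $i\in I$, as a measurable function of those matrices alone. For $i\notin I$, the map $\Lambda_i\mapsto\Lambda_ic$ is a linear surjection, so $\delta_i^c$ is active for almost every $\Lambda_i$. By Fubini's theorem, $I$ is silenced for almost all parameters. There are finitely many sets $I$, and each resulting $Z(c)$ is nonempty. Full influence gives (i). For Gaussian noise, take $T_i(s)=(s-\mu_i)^2$ if the mean $\mu_i$ is fixed, and $T_i(s)=(s,s^2)$ otherwise. ∎

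**Remark 1 (The hypotheses of Yamada et al. imply Condition (i)).** Their rank condition says that $c\mapsto(\Lambda_ic)_i$ maps onto $\mathbb R^{dK}$. They also assume that the first two derivatives of each learned feature vector are independent everywhere. Their Appendix A.3 shows that the learned coefficient matrix is nonsingular and that the noise is identified. This transfers the derivative condition to the true statistics, so $T_i'(s)$ and $T_i''(s)$ are independent for every $s$.

Fix any $\epsilon$ and $I$. For $i\notin I$ and any rational open interval, the values of $T_i'$ on that interval span at least two dimensions. The vectors orthogonal to all these values therefore meet the hyperplane $T_i'(\epsilon_i)^\perp$ in a proper subspace. Choose $\theta_i$ in the hyperplane outside these countably many subspaces, and put $\theta_i=0$ for $i\in I$. A contrast with $\Lambda_ic=\theta_i$ for all $i$ silences $I$ and has $\epsilon\in Z(c)$. Thus (i) holds using any single history.

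The conclusion of their Theorem 2 makes the learned graph acyclic, so all learned models covered there are admissible.

**Remark 2 (Influence of the past cannot be omitted).** Let $z_t=\epsilon_t$ be centered Gaussian, so that $\delta_i(s)=\lambda_is^2/2+\mathrm{const}$. If $m<d$, there is a nontrivial relation $\sum_i\kappa_i\lambda_i=0$. Let $\chi$ be a nonzero smooth function with compact support in the open positive orthant. The flow of $\chi\sum_i\kappa_i\epsilon_i^{-1}\partial_i$ preserves $\sum_i\delta_i(\epsilon_i)$. At a small nonzero time it is not component-wise. Using this map as both $\hat z_t$ and $\hat\epsilon_t$ gives an admissible model with no edges.

### A.3 Identification of Latent Components and the Causal Graph

*Proof of Theorem 2.* Define $\hat S_a$ from $\hat r$ in the same way as $S_j$ is defined from $r$. Condition (iv) says that $\sum_a|\hat S_a|\le\sum_j|S_j|$.

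Take $z$ in the set of Condition (iii), and let $v^1,\dots,v^d$ be the columns of $h'(z)^{-1}$. By Theorem 1 and the chain rule, $(i,\ell)\in S(z,v^a)$ implies $(\pi(i),\ell)\in\hat S_a$. A nonzero term in the determinant of $h'(z)^{-1}$ gives a permutation $\omega$ with $v^{\omega(j)}_j\ne0$ for all $j$. Therefore
$$\sum_j|S_j|\ \ge\ \sum_a|\hat S_a|\ \ge\ \sum_j|S(z,v^{\omega(j)})|\ \ge\ \sum_j|S_j|.$$
Equality holds throughout, so $h'(z)$ is monomial by (iii).

Every product of two entries in the same row of $h'$ thus vanishes on a set with large closure, and hence identically. So $h'$ is monomial everywhere. Its pattern is locally constant, hence constant, which gives $\hat z_{t,\omega(j)}=\psi_j(z_{t,j})$ with $\psi_j'\ne0$.

The rest of the proof uses only this form of $h$ and Theorem 1. The chain rule gives
$$\frac{\partial\hat r_{\pi(i)}}{\partial\hat z_{t-\ell,\omega(j)}}=\frac{q_i'}{\psi_j'}\,\frac{\partial r_i}{\partial z_{t-\ell,j}}.$$
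The diagonal entries $\partial\hat r_a/\partial\hat z_{t,a}$ are nonzero and $r$ is triangular. Hence $\omega^{-1}(\pi(i))\le i$ for all $i$, so $\omega=\pi$. Finally, substitute $r_i$ for the noise in (1) and differentiate. For $(j,\ell)\ne(i,0)$ this gives
$$\frac{\partial r_i}{\partial z_{t-\ell,j}}=-\Bigl(\frac{\partial f_i}{\partial\epsilon_{t,i}}\Bigr)^{-1}\frac{\partial f_i}{\partial z_{t-\ell,j}},$$
which proves (3). ∎

### A.4 Linear Transitions

Let $R$ stack $I-B$ above $-A$. Its rows are indexed by slots, its $j$-th column has support $S_j$, and $S(z,v)=\operatorname{supp}(Rv)$.

*Proof of Theorem 3(a).* A minor whose pattern has a perfect matching is a nonzero polynomial in the entries allowed by that pattern. It is homogeneous in each column, so it stays nonzero when the diagonal of $I-B$ is normalized to one. Thus $R$ has the matching property for almost all weights. We deduce (iii) from this property alone, so the argument also applies to $R(z)$ in the additively separable case.

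The case in which $v$ has one nonzero entry is immediate. Otherwise, let $\operatorname{supp}v=J\cup\{b\}$ with $b\notin J$ and $J\ne\emptyset$. Let $C=(S_J\cup S_b)\setminus\operatorname{supp}(Rv)$ be the set of cancelled rows. For $C'\subseteq C$, let $\Gamma(C')$ be the set of $j\in\operatorname{supp}v$ such that $S_j$ meets $C'$.

Suppose that $|C|>|J|$. Then there is an inclusion-minimal nonempty $C'\subseteq C$ with $|\Gamma(C')|\le|C'|$. Every row of $C$ has a neighbor, so minimality gives $|\Gamma(C')|=|C'|$ and $|\Gamma(C'')|\ge|C''|$ for all $C''\subseteq C'$. By Hall's marriage theorem, the square submatrix with rows $C'$ and columns $\Gamma(C')$ has a perfect matching, so it is nonsingular. But it annihilates the nonzero vector $v_{\Gamma(C')}$, a contradiction.

Hence $|C|\le|J|$, and (4) gives
$$|\operatorname{supp}(Rv)|\ge|S_b|+|S_J\setminus S_b|-|J|>|S_b|.$$
Theorem 2 now applies. ∎

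*Proof of Theorem 3(b).* Suppose that $|S_J\setminus S_b|\le|J|$ with $b\notin J\neq\emptyset$. We find $v\ne\mathbf e_b$ with $v_b=1$ and $|\operatorname{supp}(Rv)|\le|S_b|$. Let $M$ be the identity matrix with column $b$ replaced by $v$. The substitution $z_t=M\hat z_t$ replaces $R$ by $RM$, does not increase the number of nonzero entries, and preserves the observed laws. We must also ensure that $(I-B)M$ defines an acyclic model.

Let $J_1$ consist of the instantaneous ancestors of $b$ in $J$, and let $J_2=J\setminus J_1$. For $a\in J_1$, the slot $(a,0)$ lies in $S_J$, but in neither $S_b$ nor $S_{J_2}$.

*Case 1: $J_2\ne\emptyset$.* Then $|S_{J_2}\setminus S_b|\le|J_2|$. Solving at most $|J_2|-1$ homogeneous equations gives $w\ne0$, supported on $J_2$, such that $Rw$ has at most one nonzero entry outside $S_b$. Both blocks of $R$ are invertible, so $Rw$ has at least two nonzero entries. At least one of them lies in $S_b$. Choose $\tau\ne0$ so that $v=\mathbf e_b+\tau w$ cancels this entry.

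Take a topological order in which only ancestors of $b$ precede $b$. In this order $M$ and $I-B$ are unit lower triangular, and so is their product.

*Case 2: $J=J_1$.* Then $S_J\setminus S_b=\{(a,0):a\in J\}$. The last element $a$ of $J$ in the topological order satisfies $S_a\setminus S_b=\{(a,0)\}$. So every instantaneous child of $a$ is either $b$ or a child of $b$. Since $a$ is an ancestor of $b$, acyclicity forces the edge $a\to b$. We can also move $a$ to the position just before $b$ and keep a topological order.

Take $v=\mathbf e_b+B_{ba}^{-1}\mathbf e_a$. Compared with column $b$ of $R$, the vector $Rv$ loses the slot $(b,0)$ and gains only $(a,0)$. The matrix $(I-B)M$ is unit lower triangular except for the diagonal block
$$\begin{pmatrix}1&B_{ba}^{-1}\\-B_{ba}&0\end{pmatrix}$$
on $\{a,b\}$. Exchanging these two equations and rescaling them makes it unit lower triangular. ∎

### A.5 Non-Identification with Three Auxiliary Values

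We construct a volume-preserving map of $\mathbb R^3$ that exchanges two quadratic forms. Maps with two quadratic invariants also arise in discretizations of the Euler top (Petrera and Suris, 2012), but we use no result about them. Define the involution
$$\iota(z)=(z_3,\ z_1z_3-z_2,\ z_1).$$

**Lemma 6 (An exchange of quadratic forms).** *There is a triangular analytic diffeomorphism $\rho$ of $\mathbb R^3$ such that $\Phi=\rho\circ\iota\circ\rho^{-1}$ preserves Lebesgue measure, is not component-wise up to a permutation, and satisfies*
$$\Phi_1^2+\Phi_2^2=\epsilon_2^2+\epsilon_3^2,\qquad\Phi_2^2+\Phi_3^2=\epsilon_1^2+\epsilon_2^2.\tag{10}$$
*Moreover, $\rho_1=z_1$ and $\nabla\rho_2(0,0,s)=\mathbf e_2$ for all $s$. The gradients of $\rho_3$ at $0$, $\mathbf e_1$ and $\mathbf e_2$ span $\mathbb R^3$.*

*Proof.* Put $\rho_1=z_1$, and define $\rho_2$ by $z_2=\rho_2\sqrt{1+z_1^2+\rho_2^2}$. The right-hand side is a bijection of $\mathbb R$ in $\rho_2$ with positive derivative, so $\rho_2$ is analytic. Let
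$$P=\rho_1^2+\rho_2^2,\qquad Q=P\circ\iota,\qquad N=1+z_1^2+Q.$$
We have $z_2^2=(P-z_1^2)(1+P)$. Composing with $\iota$ and expanding gives
$$Nz_3^2-2z_1z_2z_3+z_2^2-Q(1+Q)=0.\tag{11}$$
Multiply by $N$ and substitute $z_2^2=\rho_2^2(1+z_1^2+\rho_2^2)$ to obtain
$$(Nz_3-z_1z_2)^2=(1+Q)(NQ-z_2^2)=(1+Q)(1+P+Q)(Q-\rho_2^2).$$
Hence the analytic function
$$\rho_3=\frac{Nz_3-z_1z_2}{\sqrt{(1+Q)(1+P+Q)}}$$
satisfies $\rho_2^2+\rho_3^2=Q$. Since $\iota$ exchanges $P$ and $Q$, this will give (10).

Differentiate the definition of $\rho_2$ in $z_2$. Also differentiate (11) in $z_3$, use $\partial_3Q=2\rho_3\,\partial_3\rho_3$, and cancel the nonzero analytic factor $\rho_3$. The results are
$$\partial_2\rho_2=\frac{\sqrt{1+P}}{1+2P-z_1^2},\qquad\partial_3\rho_3=\frac{\sqrt{(1+Q)(1+P+Q)}}{1+2Q-z_3^2}.$$
Both are positive, because $P\ge z_1^2$ and $Q\ge z_3^2$. Also, $\rho_3^2\ge z_3^2-\rho_2^2\to\infty$ as $|z_3|\to\infty$. So $\rho$ is a triangular diffeomorphism. Its Jacobian determinant is the product of the two displayed functions, which is invariant under $\iota$. Since $|\det\iota'|=1$, the map $\Phi$ preserves Lebesgue measure.

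On $\{\epsilon_3=0\}$ we have $\Phi_1=z_3=z_1z_2/N$, which vanishes exactly when $\epsilon_1\epsilon_2=0$. So $\Phi_1$ is not a function of one coordinate. The assertion about $\nabla\rho_2$ follows from its definition. The assertion about $\nabla\rho_3$ follows from $\partial_3\rho_3>0$ and the fact that $\rho_3(z_1,z_2,0)$ is $-z_1z_2$ times a positive function. ∎

*Proof of Theorem 4.* We first construct a three-dimensional model and verify Conditions (iii) and (iv). We then match it to the noise distributions.

*Construction.* For $\gamma\in\mathbb R^3$, define the triangular map
$$G_\gamma(z)=\bigl(z_1-\gamma_1,\ \ z_2-\gamma_2-\gamma_3(z_1-\gamma_1),\ \ z_3-\gamma_3\bigr).$$
Expansion shows that $\iota\circ G_\gamma=G_{\iota(\gamma)}\circ\iota$. For each $z$, the map $\gamma\mapsto G_\gamma(z)$ is a bijection. Take $L=7$ and $\hat z_t=\iota(z_t)$, and set
$$\gamma_1=\sum_{j=1}^3z_{t-j,j},\qquad\gamma_2=z_{t-7,1},\qquad\gamma_3=\sum_{j=1}^3\hat z_{t-3-j,j},$$
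$$r=\rho(G_\gamma(z_t)),\qquad\hat r=\rho(G_{\iota(\gamma)}(\hat z_t))=\Phi(r).$$
Both models are analytic and acyclic. The past has full influence, because $y\mapsto\gamma$ is onto. Neither the states nor the noise of the two models are related component-wise.

*Condition (iv).* Fix $z_t=z$ and write $p=G_\gamma(z)$. Taking $p=(0,0,s)$ gives $\nabla_zr_2=(s-z_3,1,0)$, and these vectors span $\mathbb R^{\{1,2\}}$. The choices $p=0,\mathbf e_1,\mathbf e_2$ all have $\gamma_3=z_3$, and hence the same Jacobian of $G_\gamma$. By Lemma 6, the corresponding vectors $\nabla_zr_3$ span $\mathbb R^3$. So the true model has all three instantaneous edges. Moreover, $v_j\ne0$ implies that $S(z,v)$ contains every lag-zero slot of $S_j$.

The derivatives of $G_\gamma$ in $\gamma_1,\gamma_2,\gamma_3$ are $(-1,\gamma_3,0)$, $(0,-1,0)$ and $(0,-p_1,-1)$. The values of $p$ and $\gamma$ can be chosen independently. We also have $\partial_2\rho_2>0$, $\partial_3\rho_3>0$ and $\partial_2\rho_3\not\equiv0$. It follows that $r_2$ and $r_3$ depend on all three entries of $\gamma$, while $r_1$ depends only on $\gamma_1$.

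The functions $\gamma_1,\gamma_2,\gamma_3$ use disjoint sets of lags. They involve $3,1,5$ true variables and $5,1,3$ learned variables, respectively. The true model therefore has $3+9+9=21$ lagged edges. Since $\hat r_1=\hat z_{t,1}-\gamma_3$, the learned model has at most $21$ lagged edges and at most three instantaneous edges.

*Condition (iii).* By analyticity, $S(z,\mathbf e_j)=S_j$ for all $j$ and all $z$ in a dense open set. At each positive lag other than $5$, only one true coordinate enters $r$. Lag $5$ contributes two slots. Thus, if $v_j\ne0$, the set $S(z,v)$ contains all but at most two slots of $S_j$. If also $v_a\ne0$ with $a\ne j$, it contains the three slots at lag $a$, none of which is in $S_j$. This proves (iii).

*Part (b).* The noise density is proportional to
$$\exp\bigl(-\tfrac12a_u(\epsilon_1^2+\epsilon_2^2)-\tfrac12b_u(\epsilon_2^2+\epsilon_3^2)\bigr).$$
By Lemma 6, $\Phi(\epsilon)$ has independent Gaussian components with precisions $(b_u,a_u+b_u,a_u)$. With this noise and the observation map $g\circ\iota$, the learned model has the same observed transition laws. In particular, it satisfies (2).

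*Part (a).* We have $\delta_i(s)=\lambda_is^2/2+\mathrm{const}$ with $\lambda_i\in\mathbb R^2$.

Suppose first that the $\lambda_i$ are pairwise independent. Two of $\lambda_2,\lambda_3,\lambda_4$ lie strictly on the same side of the line $\mathbb R\lambda_1$. Among these two and $\lambda_1$, one vector is therefore a positive combination of the other two. Relabel so that $\lambda_2=\alpha^2\lambda_1+\beta^2\lambda_3$ with $\alpha,\beta>0$.

Use the construction above with true noise $(\epsilon_1,\epsilon_2,\epsilon_3)=(\alpha r_1,r_2,\beta r_3)$. By (10),
$$\sum_{i\le3}\lambda_i\epsilon_i^2=\alpha^2\lambda_1(\hat r_2^2+\hat r_3^2)+\beta^2\lambda_3(\hat r_1^2+\hat r_2^2),$$
which has the form (2). Let each remaining component follow $z_{t,j}=z_{t-1,j}+\epsilon_{t,j}$ in both models. Each such component has two slots that it shares with no other, so full influence, (iii) and (iv) are preserved.

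Otherwise, relabel so that $\lambda_2=\kappa\lambda_1$. Take $z_t=z_{t-1}+\epsilon_t$, which has full influence and satisfies (iii). Let $M$ act on the first two coordinates by
$$\exp\left(\tau\begin{pmatrix}0&-\kappa\\1&0\end{pmatrix}\right)$$
and fix the others. For small $\tau\neq0$, this matrix is not monomial, and it preserves $\epsilon_1^2+\kappa\epsilon_2^2$. The learned model $\hat z_t=Mz_t$, $\hat\epsilon_t=\hat z_t-\hat z_{t-1}=M\epsilon_t$ is therefore admissible. It has the same number of edges and recovers neither the states nor the noise. ∎
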